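\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\title{Cassini Ovals and Majorization in the Tangent Space of Isospectral Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perturbation $E=AB-BA$ is tangent to the manifold of matrices similar to $A$, and it moves a simple eigenvalue $\lambda_i$ only to second order. For diagonal $A$ and small $E$, Hrobat and Nakatsukasa bounded the shift $\Delta_i$ by a multiple of $\|E\|^2/\eta_i$, where $\eta_i=\min_{j\ne i}|\lambda_i-\lambda_j|$. We strengthen this theorem in two ways, both valid for tangent perturbations of any size. First, for normal $A$ we determine exactly which points are eigenvalues of $A+E$ for some tangent $E$ with $\|E\|\le\eps$: they form a union of Cassini ovals. Second, for Hermitian $A$ and $E$ we prove that the numbers $|\Delta_i|(|\Delta_i|+\eta_i)$ are weakly majorized by the squared singular values of $E$. This sharp inequality controls all the eigenvalues at once, each with its own gap. We also obtain a version for singular values, and an inclusion for arbitrary square matrices that gives a non-asymptotic bound for Jordan blocks.
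\end{abstract}

\section{Introduction}

How far the eigenvalues of $A\in\C^{n\times n}$ can move under a perturbation $E$ is one of the basic questions of matrix analysis. Suppose first that $A$ and $E$ are Hermitian. Order the eigenvalues decreasingly and put $\Delta_i=\lambda_i(A+E)-\lambda_i(A)$. The theorems of Weyl and of Hoffman and Wielandt (see \cite{Bha}) give
\[
|\Delta_i|\le\|E\|,\qquad \sum_i\Delta_i^2\le\|E\|_F^2,
\]
in the spectral and Frobenius norms. Neither can be improved for general $E$.

Structure in $E$ allows quadratic bounds \cite{Mat}. If $A=A_1\oplus A_2$ and $E$ is block off-diagonal, Li and Li \cite{LiLi} proved that
\begin{equation}\label{eq:lili}
|\Delta_i|\le\phi(\eta)\|E\|,\qquad \phi(\eta)=\frac{2\|E\|}{\eta+\sqrt{\eta^2+4\|E\|^2}},
\end{equation}
where $\eta$ is the distance from $\lambda_i(A)$ to the spectrum of the other block. Zhang and Li \cite{ZL} recently extended \eqref{eq:lili} to all unitarily invariant norms. Their result also concerns two blocks, and it uses the smallest gap for every eigenvalue.

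Hrobat and Nakatsukasa \cite{HN} studied the commutators $E=AB-BA$, which form the tangent space of the isospectral manifold at $A$. Let $A$ be diagonal with simple eigenvalues $\lambda_i$, and put
\[
\eta_i=\min_{j\ne i}|\lambda_i-\lambda_j|,\qquad \rho_i=\|E\|/\eta_i .
\]
Their main eigenvalue bound \cite[\S3.3]{HN}, which does not assume Hermiticity, states for $\rho_i<1/3$ that
\begin{equation}\label{eq:HN}
|\lambda_i(A+E)-\lambda_i|\le\|E\|\,\frac{\rho_i+\frac{\rho_i^2}{3(1-\rho_i)}}{1-2\rho_i-\frac{\rho_i^2}{1-2\rho_i}} .
\end{equation}
It comes with a variant in terms of the $i$-th row and column of $B$.

In this work we replace \eqref{eq:HN} by two sharp statements that need no smallness assumption. The first (Theorem~\ref{thm:cassini}) concerns a normal $A$ with distinct eigenvalues $\lambda_1,\dots,\lambda_m$, $m\ge2$, of any multiplicities. The eigenvalues of $A+E$, for $E$ tangent and $\|E\|\le\eps$, fill exactly the set
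\begin{equation}\label{eq:ovals}
\bigcup_{j\ne k}\{z\in\C:\ |z-\lambda_j|\,|z-\lambda_k|\le\eps^2\}.
\end{equation}
Inclusions by Cassini ovals go back to Brauer \cite{Bra} and, for blocks, to Feingold and Varga \cite{FV}. Karow, Hinrichsen and Pritchard \cite{KHP} showed that such regions are optimal. These works measure $E$ through the norms of its individual entries or blocks. We use the spectral norm of $E$ itself, which can be smaller by a factor of order $\sqrt n$. The optimal local form of \eqref{eq:HN} follows from \eqref{eq:ovals}. That local consequence can also be extracted from the invariant subspace bound of Karow and Kressner \cite{KK}, and we do not claim it as new.

The second statement (Theorem~\ref{thm:main}) is our main result. If $A$ and $E$ are Hermitian and $E$ is tangent, then for every set $\I$ of $k$ indices
\begin{equation}\label{eq:intro}
\sum_{i\in\I}|\Delta_i|\,(|\Delta_i|+\eta_i)\le s_1(E)^2+\dots+s_k(E)^2,
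\end{equation}
where $s_1\ge s_2\ge\cdots$ denote singular values. For $k=1$ this is a bound of the form \eqref{eq:lili} on the whole Hermitian tangent space. For $k=n$ it adds the term $\sum_i\eta_i|\Delta_i|$ to the left side of the Hoffman--Wielandt inequality. In particular $\sum_i\eta_i|\Delta_i|\le\|E\|_F^2$, whereas summing \eqref{eq:HN} gives at best $n\|E\|^2$. Note that $\eta_i$ is the distance to all other eigenvalues, so it vanishes at a multiple one. Thus \eqref{eq:intro} does not supersede \cite{LiLi,ZL}, which allow clusters inside each block but do not apply to a general tangent $E$.

The paper is organized as follows. Section~\ref{sec:tangent} recalls the tangent space. Section~\ref{sec:eig} proves \eqref{eq:ovals} and its local consequences, and Section~\ref{sec:herm} proves \eqref{eq:intro}. Section~\ref{sec:svd} treats singular values, and Section~\ref{sec:jordan} treats nonnormal matrices and Jordan blocks.

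\section{Description of the tangent space}\label{sec:tangent}

Throughout, $n\ge2$, $\Lambda(\cdot)$ is the spectrum, $e_i$ is the $i$-th coordinate vector, and $t_+=\max(t,0)$. We call $E$ \emph{tangent} at $A$ if $E=AB-BA$ for some $B$. By cyclicity of the trace, a tangent $E$ satisfies
\begin{equation}\label{eq:trace}
\tr(CE)=0\qquad\text{whenever } CA=AC .
\end{equation}
Let $A$ be normal, with distinct eigenvalues $\lambda_k$ and spectral projectors $P_k$. Since $P_j(AB-BA)P_k=(\lambda_j-\lambda_k)P_jBP_k$, the matrix $E$ is tangent if and only if $P_kEP_k=0$ for all $k$; compare \cite[\S2]{HN}. In particular, a tangent $E$ has zero diagonal in every orthonormal eigenbasis of $A$.

\section{Bounds for eigenvalues}\label{sec:eig}

\subsection{A preliminary computation}

The inclusions of this section and of Section~\ref{sec:jordan} rest on one scalar inequality.

\begin{lemma}\label{lem:scalar}
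Let $0\le a\le b$ and $\eps\ge0$, and let $p,q\ge0$ not both vanish. If
\[
ap\le\eps q\qquad\text{and}\qquad a^2p^2+b^2q^2\le\eps^2(p^2+q^2),
\]
then $ab\le\eps^2$.
\end{lemma}

\begin{proof}
We may assume $a>0$, and then $q>0$. The second hypothesis and $a\le b$ give $a\le\eps$. Hence
\[
b^2q^2\le\eps^2q^2+(\eps^2-a^2)p^2\le\eps^2q^2+(\eps^2-a^2)\frac{\eps^2q^2}{a^2}=\frac{\eps^4q^2}{a^2}.\qedhere
\]
\end{proof}

\subsection{The exact set of perturbed eigenvalues}

\begin{theorem}[Cassini ovals in the spectral norm]\label{thm:cassini}
Let $A=A_1\oplus\dots\oplus A_m$ with $m\ge2$ arbitrary square blocks, and let $d_k(z)$ be the smallest singular value of $zI-A_k$. Let $\mathcal E_\eps$ be the set of matrices $E$ with zero diagonal blocks and $\|E\|\le\eps$. Then
\[
\bigcup_{E\in\mathcal E_\eps}\Lambda(A+E)=\bigcup_{j\ne k}\{z:\ d_j(z)d_k(z)\le\eps^2\}.
\]
In particular, if $A$ is normal and not a multiple of $I$, the eigenvalues of $A+E$ over all tangent $E$ with $\|E\|\le\eps$ form the set \eqref{eq:ovals}.
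\end{theorem}

\begin{proof}
Suppose that $Ex=(zI-A)x$ with $x\ne0$ and $E\in\mathcal E_\eps$. Let $a=d_k(z)$ be the smallest of $d_1(z),\dots,d_m(z)$, and let $b$ be the second smallest. Let $p$ be the norm of the $k$-th block of $x$, and $q$ the norm of the rest of $x$. Since $E_{kk}=0$, the $k$-th block row gives $ap\le\eps q$. Taking the norm of the whole equation gives $a^2p^2+b^2q^2\le\eps^2(p^2+q^2)$. By Lemma~\ref{lem:scalar}, $ab\le\eps^2$.

Conversely, let $d_jd_k\le\eps^2$ at $z$, with $j\ne k$. If $d_jd_k=0$, take $E=0$. Otherwise choose, for $l=j,k$, unit vectors $u_l,v_l$ supported on block $l$ with $(zI-A)v_l=d_lu_l$, and put
\[
E=\sqrt{d_jd_k}\,(u_jv_k^*+u_kv_j^*),\qquad x=d_j^{-1/2}v_j+d_k^{-1/2}v_k .
\]
Then $\|E\|=\sqrt{d_jd_k}$, so $E\in\mathcal E_\eps$, and $Ex=d_j^{1/2}u_j+d_k^{1/2}u_k=(zI-A)x$. The last assertion is the case $A_k=\lambda_kI$, by Section~\ref{sec:tangent}.
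\end{proof}

\subsection{Non-asymptotic bounds near one eigenvalue}

\begin{corollary}\label{cor:local}
Let $A$ be normal and not a multiple of $I$. Let $\lambda$ be an eigenvalue of multiplicity $r$, with spectral projector $P=I-Q$ and distance $\eta$ from the rest of the spectrum. Let $E=AB-BA$ and $\rho=\|E\|/\eta<1/2$. Then $A+E$ has exactly $r$ eigenvalues $z$ with $|z-\lambda|\le\eta/2$, and each satisfies
\begin{align}
|z-\lambda|&\le\delta_*:=\frac{2\rho\|E\|}{1+\sqrt{1-4\rho^2}},\label{eq:local}\\
|z-\lambda|&\le\frac{\|E\|\min(\|QBP\|,\|PBQ\|)}{\sqrt{1-4\rho^2}}.\label{eq:localB}
\end{align}
For every such $A$, $\lambda$ and $\rho$, some tangent $E$ gives equality in \eqref{eq:local}.
\end{corollary}

\begin{proof}
Put $\eps=\|E\|$ and $\delta=|z-\lambda|$. Note that $\delta_*<\eta/2$ and $\delta_*(\eta-\delta_*)=\eps^2$. If $z\in\Lambda(A+tE)$ with $0\le t\le1$ and $\delta\le\eta/2$, then Theorem~\ref{thm:cassini} gives $\delta(\eta-\delta)\le\eps^2$, so $\delta\le\delta_*$. Thus no eigenvalue meets the circle $\delta=\eta/2$ as $t$ varies. This proves the count and \eqref{eq:local}. For equality, apply the construction in Theorem~\ref{thm:cassini} to the point at distance $\delta_*$ from $\lambda$ on the segment to a nearest other eigenvalue.

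For \eqref{eq:localB}, assume $\delta>0$. Let $x$ be an eigenvector for $z$, and put $p=Px$, $q=Qx$ and $\beta=\|QBP\|$. As $QEP=(A-\lambda I)QBP$, the eigenvalue equation reads
\[
(z-\lambda)p=PEq,\qquad (A-\lambda I)(q+QBp)=(z-\lambda)q-QEq .
\]
The first equation gives $q\ne0$. The second gives $(\eta-\delta)\|q\|\le\eta\beta\|p\|+\|QEq\|$. Multiplying by $\delta$ and using the Cauchy--Schwarz inequality,
\[
\delta(\eta-\delta)\|q\|\le\eta\beta\|PEq\|+\delta\|QEq\|\le\eps\|q\|\sqrt{\eta^2\beta^2+\delta^2}.
\]
Hence $\delta^2\big((\eta-\delta)^2-\eps^2\big)\le\eps^2\eta^2\beta^2$. Moreover
\[
(\eta-\delta)^2-\eps^2\ge(\eta-\delta_*)(\eta-2\delta_*)\ge(\eta-2\delta_*)^2=\eta^2(1-4\rho^2).
\]
This is the bound with $\|QBP\|$. The other follows by taking adjoints.
\end{proof}

At $\rho=1/4$, the bound \eqref{eq:HN} is about $0.74\|E\|$, while \eqref{eq:local} is about $0.27\|E\|$. In the setting of \eqref{eq:HN}, with $B$ of zero diagonal, the two norms in \eqref{eq:localB} are $\|B(:,i)\|$ and $\|B(i,:)\|$. The corresponding bound of \cite{HN} has their average in place of their minimum, and a denominator at most $1-2\rho\le\sqrt{1-4\rho^2}$. So both forms of that theorem are improved.

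\section{Hermitian matrices}\label{sec:herm}

Let $A$ and $E$ be Hermitian. Write $\lambda_1\ge\dots\ge\lambda_n$ and $\mu_1\ge\dots\ge\mu_n$ for the eigenvalues of $A$ and $A+E$, and recall that $\Delta_i=\mu_i-\lambda_i$ and $\eta_i=\min_{j\ne i}|\lambda_i-\lambda_j|\ge0$. The main theorem is the following.

\begin{theorem}[Majorization with individual gaps]\label{thm:main}
Let $A$ and $E$ be Hermitian, with $E$ tangent at $A$. For every $\I\subseteq\{1,\dots,n\}$ with $k$ elements,
\[
\sum_{i\in\I}|\Delta_i|\,(|\Delta_i|+\eta_i)\le\sum_{j=1}^ks_j(E)^2 .
\]
\end{theorem}

We will bound a weighted sum of the $\mu_i$ by $\tr(W(A+E))$ for a test matrix $W$ of rank at most $k$. Since $E$ has zero diagonal in an eigenbasis of $A$, a diagonal matrix can be subtracted from $W$ without changing $\tr(WE)$. The difference splits into pieces of rank at most two or four, which we estimate separately.

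\subsection{Construction of the test matrix}

The first lemma is a weighted, two-sided variant of Wielandt's minimax principle \cite{Wie}, and it uses the same idea of intersecting two flags of subspaces.

\begin{lemma}\label{lem:test}
Let $H$ be Hermitian with eigenvalues $\mu_1\ge\dots\ge\mu_n$, and let $w_1,\dots,w_n$ be real. There are vectors $x_1,\dots,x_n$, with $x_i=0$ when $w_i=0$, such that the following hold for $W=\sum_i\sgn(w_i)x_ix_i^*$.
\begin{enumerate}
\item[(a)] The vector $x_i$ is supported on $\{i,\dots,n\}$ if $w_i>0$, and on $\{1,\dots,i\}$ if $w_i<0$. If $w_i>0>w_j$, then $x_i\perp x_j$.
\item[(b)] $\|W\|_F^2=\sum_iw_i^2$ and $\tr(WH)\ge\sum_iw_i\mu_i$.
\item[(c)] $\sum_i\sgn(w_i)\|x_i\|^2\nu_i\le\sum_iw_i\nu_i$ whenever $\nu_1\ge\dots\ge\nu_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H=U\diag(\mu_i)U^*$ with $U=[u_1,\dots,u_n]$ unitary. Assume first that the leading principal minors of $U$ are nonzero. Then $U=LR$ with $L$ lower and $R$ upper triangular. The columns $l_i$ of $L=UR^{-1}$ and $l_i'$ of $L^{-*}=UR^*$ satisfy
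\begin{align*}
l_i&\in\spn(e_i,\dots,e_n)\cap\spn(u_1,\dots,u_i),\\
l_i'&\in\spn(e_1,\dots,e_i)\cap\spn(u_i,\dots,u_n),
\end{align*}
and $l_i\perp l_j'$ for $i\ne j$.

\emph{Positive weights.} In this step, $i$ and $j$ range over the indices with positive weight. For $\tau>0$ and $1\le m\le n$, let $P_{\tau,m}$ be the orthogonal projector onto $\spn\{l_i: w_i>\tau,\ i\ge m\}$, and put
\[
W_m=\int_0^\infty P_{\tau,m}\,d\tau,\qquad W_+=W_1 .
\]
The projectors are nested in $\tau$, so the nonzero eigenvalues of $W_m$ are the $w_i$ with $i\ge m$. Also $W_m\preceq W_+$. Apply Gram--Schmidt, in increasing order of $i$, to the $l_i$ with $w_i>\tau$. The vector produced from $l_i$ lies in $\spn(u_1,\dots,u_i)$, so $\tr(P_{\tau,1}H)\ge\sum_{w_i>\tau}\mu_i$. Integration gives $\tr(W_+H)\ge\sum_iw_i\mu_i$.

Let $L_+$ be the matrix with columns $l_i$. Its range is that of $W_+$, so a Cholesky factorization gives $W_+=L_+GG^*L_+^*$ with $G$ lower triangular and invertible. Let the $x_i$ be the columns of $X=L_+G$. Then $W_+=\sum_ix_ix_i^*$, and
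\[
\spn\{x_j:j\ge m\}=\spn\{l_j:j\ge m\}\qquad\text{for all }m.
\]
In particular $x_i$ has the support required in (a). It also follows that $W_m=XNX^*$, where $N$ is Hermitian and vanishes outside the rows and columns with index at least $m$. Since $X$ has full column rank, $W_m\preceq XX^*$ implies $N\preceq I$. Hence $W_m\preceq\sum_{i\ge m}x_ix_i^*$, and taking traces gives
\[
\sum_{i\ge m}w_i\le\sum_{i\ge m}\|x_i\|^2,\qquad\text{with equality for }m=1 .
\]
Summation by parts yields $\sum_i\|x_i\|^2\nu_i\le\sum_iw_i\nu_i$ for nonincreasing $\nu$.

\emph{Negative weights.} Repeat the construction on the indices with $w_i<0$, using the vectors $l_i'$, the weights $|w_i|$ and the reversed order of the indices. This gives $W_-=\sum_ix_ix_i^*$, with nonzero eigenvalues $|w_i|$ and with $x_i$ supported on $\{1,\dots,i\}$, such that
\[
\tr(W_-H)\le\sum_i|w_i|\mu_i,\qquad \sum_i\|x_i\|^2\nu_i\ge\sum_i|w_i|\nu_i .
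\]
The ranges of $W_+$ and $W_-$ are orthogonal, because $l_i\perp l_j'$ for $i\ne j$. Thus (a), (b) and (c) hold for $W=W_+-W_-$.

Finally, each leading principal minor is a nonzero real analytic function on the connected unitary group. A general $U$ is therefore a limit of unitary matrices of the kind just treated. The vectors constructed are bounded, as $\sum_i\|x_i\|^2=\sum_i|w_i|$, and (a)--(c) pass to the limit along a subsequence.
\end{proof}

\subsection{Estimates for matrices of small rank}

Fix $\sigma\ge0$ and define, for $d\ge0$ and a square matrix $T$,
\[
h(d)=\sigma^2-(\sigma-d)_+^2,\qquad \Phi(T)=\sum_jh(s_j(T)).
\]
The function $\Phi$ is used as a substitute for the rank in low-rank approximation \cite{LO}. Since $h$ is nonnegative and concave with $h(0)=0$, Rotfel'd's inequality \cite[Theorem IV.2.14]{Bha} applies and states that
\begin{equation}\label{eq:rot}
\Phi(T_1+T_2)\le\Phi(T_1)+\Phi(T_2).
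\end{equation}
We also need two inequalities for nonnegative numbers:
\begin{align}
2ds&\le d^2+h(d)+(s^2-\sigma^2)_+,\label{eq:young}\\
\sum_jh(d_j)&\le\sigma^2+2\sum_{j<l}d_jd_l.\label{eq:e2}
\end{align}
For $d\ge\sigma$, \eqref{eq:young} follows from $2ds\le d^2+s^2$. For $d\le\sigma$, we have $d^2+h(d)=2\sigma d$ and $2d(s-\sigma)\le(s^2-\sigma^2)_+$. In \eqref{eq:e2} it suffices to treat $d_j\le\sigma$, since $h$ is constant beyond $\sigma$, and then the inequality reads $(\sigma-\sum_jd_j)^2\ge0$.

Inequality \eqref{eq:e2} suffices for the pieces of rank two. The next lemma handles those of rank four, which arise from two neighbouring eigenvalues that move apart.

\begin{lemma}\label{lem:pair}
Let $G\in\C^{2\times2}$ have orthogonal columns, and let $c,r_1,r_2\ge0$. Put $Z=\diag(1,-1)$, $R=\diag(\sqrt{r_1},\sqrt{r_2})$ and
\[
T=\begin{bmatrix}G\\R\end{bmatrix}Z\begin{bmatrix}G\\R\end{bmatrix}^*-\begin{bmatrix}cZ&0\\0&0\end{bmatrix}.
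\]
Then $\Phi(T)\le2\sigma^2+2c\big(r_1+r_2+\min(r_1,r_2)\big)$.
\end{lemma}

\begin{proof}
Let $r=\max(r_1,r_2)$, $r'=\min(r_1,r_2)$ and $d_j=s_j(T)$. If $cr=0$, then $T$ has rank at most two and $\Phi(T)\le2\sigma^2$. Assume $cr>0$. The factorization
\begin{equation}\label{eq:fact}
T=\begin{bmatrix}I&G\\0&R\end{bmatrix}\begin{bmatrix}-cZ&0\\0&Z\end{bmatrix}\begin{bmatrix}I&G\\0&R\end{bmatrix}^*
\end{equation}
shows that $d_1d_2d_3d_4=c^2rr'$. We claim that
\begin{equation}\label{eq:middle}
d_2d_3\le cr .
\end{equation}
Let $T_0$ be the matrix $T$ with $R$ replaced by $\sqrt r\,I$, and let $Y=T_0/\sqrt{cr}$. We have $T=KT_0K$ with the contraction $K=\diag(I,R/\sqrt r)$, so it is enough to prove $s_2(Y)s_3(Y)\le1$. Let $u,v$ be the columns of $G$. From \eqref{eq:fact},
\[
\det Y=1,\qquad \tr Y=\frac{\|u\|^2-\|v\|^2}{\sqrt{cr}},\qquad \tr Y^{-1}=-\frac{\tr(ZGG^*)}{\sqrt{cr}} .
\]
Since $u\perp v$, the eigenvalues of $GG^*$ are $\|u\|^2$ and $\|v\|^2$, and its two diagonal entries lie between them. Hence $|\tr Y^{-1}|\le|\tr Y|$. As $Y$ has order four and determinant one, the eigenvalues of $Y$ and of $Y^{-1}$ have the same second elementary symmetric function. It follows that $\tr Y^{-2}\le\tr Y^2$. Put $y_j=s_j(Y)^2$; these are the eigenvalues of $Y^2$, and $y_1y_2y_3y_4=1$. Expanding the product,
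\[
(y_1y_2-1)(y_1y_3-1)(y_1y_4-1)=y_1\sum_{j=1}^4(y_j-y_j^{-1})\ge0 .
\]
If $y_2y_3>1$, the first two factors would be positive and the third negative. This proves \eqref{eq:middle}.

Put $a=d_2d_3$ and $b=d_1d_4$. If $a\le cr'$, we use $h(d_1)\le\sigma^2$ and apply \eqref{eq:e2} to $d_2,d_3,d_4$:
\[
\Phi(T)\le2\sigma^2+6a\le2\sigma^2+2c(r+2r').
\]
If $a>cr'$, then $(a-cr')(a-cr)\le0$ by \eqref{eq:middle}. Dividing by $a$ and using $ab=c^2rr'$ gives $a+b\le c(r+r')$. Applying \eqref{eq:e2} to $d_2,d_3$ and to $d_1,d_4$, we obtain $\Phi(T)\le2\sigma^2+2c(r+r')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $A=\diag(\lambda_i)$, so that $E$ has zero diagonal. Discarding indices with $\Delta_i=0$, we may also assume that $\I$ is nonempty and is the union of $\I_\pm=\{i\in\I:\pm\Delta_i>0\}$.

\paragraph{Choice of the weights.}
Call $(i,i+1)$ a \emph{pair} if $i\in\I_+$ and $i+1\in\I_-$. Distinct pairs are disjoint. Define
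\[
\begin{aligned}
c_i=-c_{i+1}&=\tfrac12\max(\eta_i,\eta_{i+1})&&\text{for a pair }(i,i+1),\\
c_i&=\tfrac12\eta_i\sgn\Delta_i&&\text{for an unpaired }i\in\I .
\end{aligned}
\]
Put $w_i=\Delta_i+c_i$ for $i\in\I$, which has the sign of $\Delta_i$. Put $w_i=c_i=0$ for $i\notin\I$. With $g_i=\lambda_i-\lambda_{i+1}$ we have $\eta_i,\eta_{i+1}\le g_i$, and so
\begin{equation}\label{eq:c}
c_i\le g_i/2,\qquad -c_{i+1}\le g_i/2\qquad(1\le i<n).
\end{equation}
Hence the numbers $\nu_i=\lambda_i-c_i$ are nonincreasing:
\begin{equation}\label{eq:nu}
\nu_i-\nu_{i+1}=g_i-c_i+c_{i+1}\ge0 .
\end{equation}
Since $2|c_i|\ge\eta_i$ on $\I$, it suffices to prove $F\le\sum_{j\le k}s_j(E)^2$, where
\[
F=\sum_{i\in\I}(\Delta_i^2+2c_i\Delta_i)=2\sum_iw_i\Delta_i-\sum_{i\in\I}\Delta_i^2 .
\]

\paragraph{Reduction to a bound on $\Phi$.}
Take $x_i$ and $W$ from Lemma~\ref{lem:test} with $H=A+E$. Let $C=\diag(c_i)$, $T=W-C$ and $\sigma=s_k(E)$. By part (b) of the lemma and $\tr(CE)=0$,
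\begin{align*}
\sum_iw_i\Delta_i&\le\tr(TE)+\tr(WA)-\sum_iw_i\lambda_i,\\
\|T\|_F^2&=\sum_{i\in\I}\Delta_i^2+2\sum_iw_ic_i-2\tr(WC).
\end{align*}
Von Neumann's inequality $\tr(TE)\le\sum_js_j(T)s_j(E)$ and \eqref{eq:young} give
\[
2\tr(TE)\le\|T\|_F^2+\Phi(T)+\sum_{j\le k}s_j(E)^2-k\sigma^2 .
\]
Combining these three relations,
\[
F\le\sum_{j\le k}s_j(E)^2+\Phi(T)-k\sigma^2-2\Big(\sum_iw_i\nu_i-\tr\big(W\diag(\nu_i)\big)\Big).
\]
By part (c), the supports in part (a), and \eqref{eq:nu}, the expression in large parentheses is at least
\[
\sum_{i\in\I}\sgn(w_i)\sum_l(\nu_i-\nu_l)|x_i(l)|^2=\sum_{i\in\I}\gamma_i,
\qquad \gamma_i:=\sum_l|\nu_i-\nu_l|\,|x_i(l)|^2 .
\]
It remains to show that
\begin{equation}\label{eq:goal}
\Phi(T)\le k\sigma^2+2\sum_{i\in\I}\gamma_i .
\end{equation}
Write $T=\sum_{i\in\I}T_i$ with $T_i=\sgn(w_i)\,(x_ix_i^*-|c_i|e_ie_i^*)$. By \eqref{eq:rot}, we can treat each unpaired index and each pair separately.

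\paragraph{Unpaired indices.}
The matrix $T_i$ has rank at most two. Its determinant on a plane containing $e_i$ and $x_i$ gives
\[
s_1(T_i)s_2(T_i)=|c_i|\sum_{l\ne i}|x_i(l)|^2 .
\]
If $i\in\I_+$ is unpaired and $l>i$, then $c_{i+1}\ge0$, and \eqref{eq:c}--\eqref{eq:nu} give $\nu_i-\nu_l\ge g_i-c_i\ge c_i$. If $i\in\I_-$ is unpaired and $l<i$, then $c_{i-1}\le0$, and likewise $\nu_l-\nu_i\ge g_{i-1}-|c_i|\ge|c_i|$. In both cases $s_1(T_i)s_2(T_i)\le\gamma_i$, by the support of $x_i$. Thus \eqref{eq:e2} yields
\[
\Phi(T_i)\le\sigma^2+2\gamma_i .
\]

\paragraph{Pairs.}
Let $(i,j)$ be a pair, so $j=i+1$, and put
\[
c=c_i=-c_j,\qquad r_1=\sum_{l>j}|x_i(l)|^2,\qquad r_2=\sum_{l<i}|x_j(l)|^2 .
\]
The vectors $x_i$ and $x_j$ are orthogonal, and their supports meet only in $\{i,j\}$. So rows $i$ and $j$ of $[x_i,x_j]$ form a matrix $G$ with orthogonal columns, and the remaining parts of the two vectors have disjoint supports. Therefore $T_i+T_j$ has the same nonzero singular values as the matrix in Lemma~\ref{lem:pair}. By \eqref{eq:c} and \eqref{eq:nu},
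\begin{align*}
\nu_i-\nu_l&\ge\nu_j-\nu_{j+1}\ge c+g_j/2\ge c+\eta_j/2&&(l>j),\\
\nu_l-\nu_j&\ge\nu_{i-1}-\nu_i\ge c+g_{i-1}/2\ge c+\eta_i/2&&(l<i).
\end{align*}
One of $\eta_i/2$ and $\eta_j/2$ equals $c$, so $\gamma_i+\gamma_j\ge c\big(r_1+r_2+\min(r_1,r_2)\big)$. Lemma~\ref{lem:pair} now gives
\[
\Phi(T_i+T_j)\le2\sigma^2+2(\gamma_i+\gamma_j).
\]
Adding these estimates proves \eqref{eq:goal}, and with it the theorem. \qed

\subsection{Consequences and sharpness}

\begin{corollary}\label{cor:herm}
Let $A$ and $E\ne0$ be Hermitian, with $E$ tangent at $A$. For every unitarily invariant norm,
\[
\big\|\diag\big(\Delta_i^2+\eta_i|\Delta_i|\big)\big\|_{\rm ui}\le\|E^2\|_{\rm ui}.
\]
Moreover, with $\phi$ as in \eqref{eq:lili} and $2\le p<\infty$,
\[
|\Delta_i|\le\phi(\eta_i)\|E\|,\qquad
\sum_i\big(\Delta_i^2+\eta_i|\Delta_i|\big)\le\|E\|_F^2,\qquad
\sum_i\Big|\frac{\Delta_i}{\phi(\eta_i)}\Big|^p\le\sum_js_j(E)^p .
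\]
\end{corollary}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:main} by Fan's dominance theorem \cite[Theorem IV.2.2]{Bha}. The number $\psi_i=\phi(\eta_i)\|E\|$ satisfies $\psi_i(\psi_i+\eta_i)=\|E\|^2$, so the next two are the cases $k=1$ and $k=n$. From $|\Delta_i|\le\psi_i$ and $\phi(\eta_i)^2=\psi_i/(\psi_i+\eta_i)$ we get $\Delta_i^2/\phi(\eta_i)^2\le|\Delta_i|(|\Delta_i|+\eta_i)$. The last inequality then follows from the first in the Schatten $p/2$-norm.
\end{proof}

These bounds are attained at every $A=\diag(\lambda_i)$ with simple real eigenvalues. Let $\lambda_j$ be an eigenvalue nearest to $\lambda_i$, and take $E=\eps(e_ie_j^*+e_je_i^*)$, with $\eps>0$ small enough to preserve the order of the eigenvalues. Solving the $2\times2$ problem gives $|\Delta_i|(|\Delta_i|+\eta_i)=\eps^2$. If $\lambda_i,\lambda_j$ are the two closest eigenvalues of $A$, the same holds for $j$. The numbers $|\Delta_l|(|\Delta_l|+\eta_l)$ are then exactly the $s_l(E)^2$, up to order, so equality is attained in Theorem~\ref{thm:main} for every $k$.

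\section{SVD}\label{sec:svd}

Let $A\in\C^{m\times n}$ with $m\ge n$. The tangent space of the matrices with the same singular values as $A$ consists of the matrices $S_1A+AS_2$ with $S_1,S_2$ skew-Hermitian \cite[\S7]{HN}. Let $\zeta_i$ be the minimum of $\min_{j\ne i}|s_i(A)-s_j(A)|$ and $s_i(A)$. When $m=n$, the last quantity may be replaced by $2s_i(A)$.

\begin{corollary}
Let $E=S_1A+AS_2$ as above, and let $\delta_i=|s_i(A+E)-s_i(A)|$. For every $\I\subseteq\{1,\dots,n\}$ with $k$ elements,
\[
\sum_{i\in\I}\delta_i(\delta_i+\zeta_i)\le\sum_{j=1}^ks_j(E)^2 .
\]
\end{corollary}

\begin{proof}
The Hermitian matrices
\[
\widehat A=\begin{bmatrix}0&A\\A^*&0\end{bmatrix},\qquad \widehat E=\begin{bmatrix}0&E\\E^*&0\end{bmatrix}
\]
satisfy $\widehat E=\widehat AB-B\widehat A$ with $B=\diag(-S_1,S_2)$. The eigenvalues $\pm s_i(A)$ of $\widehat A$ have gap at least $\zeta_i$, and the nonzero singular values of $\widehat E$ are those of $E$ taken twice. Apply Theorem~\ref{thm:main} to the $2k$ eigenvalues $\pm s_i(A)$, $i\in\I$, and divide by two.
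\end{proof}

\section{Nonnormal matrices and Jordan blocks}\label{sec:jordan}

For $A=XDX^{-1}$ with $D$ diagonal, the inclusion \eqref{eq:ovals} holds with $\eps=\|X^{-1}EX\|$. The following version does not involve an eigenvector matrix and does not assume that one exists.

\begin{theorem}[Arbitrary matrices]\label{thm:general}
Let $A\in\C^{n\times n}$, let $E$ be tangent at $A$ with $\|E\|\le\eps$, and let $z\in\Lambda(A+E)\setminus\Lambda(A)$. With $\tau_j=s_j(zI-A)$,
\[
\tau_n\tau_{n-1}(1-\theta)\le\eps^2,\qquad\text{where}\quad\theta=\eps\sum_{j<n}\tau_j^{-1}.
\]
\end{theorem}

\begin{proof}
We may assume $\theta<1$. Let $zI-A=U\Sigma V^*$ be an SVD, and let $M=U^*EV$. By \eqref{eq:trace} with $C=(zI-A)^{-1}$, we have $\sum_jM_{jj}/\tau_j=0$, so $|M_{nn}|\le\theta\tau_n$. Take $x\ne0$ with $Mx=\Sigma x$. Put $p=|x(n)|$, and let $q$ be the norm of the other entries. The last row gives $\tau_n(1-\theta)p\le\eps q$. Taking norms gives $\tau_n^2p^2+\tau_{n-1}^2q^2\le\eps^2(p^2+q^2)$. Now apply Lemma~\ref{lem:scalar} with $a=\tau_n(1-\theta)$ and $b=\tau_{n-1}$.
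\end{proof}

The theorem is informative only when $\theta<1$, and the factor $1-\theta$ cannot be dropped. For $n\ge3$ and $\eps=1/(n-1)$, let $A$ and $E$ be the cyclic shifts with weights $(\eps,1,\dots,1)$ and $(-\eps,\eps,\dots,\eps)$. The ratios of the weights of $E$ to those of $A$ sum to zero, so $E=AB-BA$ with $B$ diagonal. Here $z=0$ is an eigenvalue of $A+E$, with $\theta=1$ and $\tau_n\tau_{n-1}=\eps>\eps^2$.

For a Jordan block, the order $\eps^{2/n}$ was obtained asymptotically in \cite[\S8]{HN}. Theorem~\ref{thm:general} gives an explicit inequality.

\begin{corollary}
Let $J$ be the upper triangular nilpotent Jordan block of order $n$, and let $E$ be tangent at $J$ with $\|E\|\le\eps$. Every eigenvalue $z$ of $J+E$ with $|z|<1$ satisfies
\[
|z|^n\,(1-|z|)\,\big(1-|z|-(n-1)\eps\big)\le\eps^2 .
\]
For fixed $n\ge6$, the largest spectral radius of $J+E$ over all such $E$ is $(1+o(1))\,\eps^{2/n}$ as $\eps\to0$.
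\end{corollary}

\begin{proof}
We may assume that the left side is positive. Then $\|(zI-J)^{-1}\|\le\sum_{j=1}^n|z|^{-j}$ gives $\tau_n\ge|z|^n(1-|z|)$. For $j<n$ we have $\tau_j\ge s_j(J)-|z|=1-|z|$, so $\tau_{n-1}(1-\theta)\ge1-|z|-(n-1)\eps$. The inequality follows from Theorem~\ref{thm:general}. The eigenvalues of $J+E$ tend to zero uniformly as $\eps\to0$, which gives the asymptotic upper bound.

For the lower bound take $B=\eps(e_4e_1^*-e_ne_3^*)$, so that
\[
E=JB-BJ=\eps\,(e_3e_1^*-e_4e_2^*-e_{n-1}e_3^*+e_ne_4^*).
\]
For $n\ge6$ the four entries lie in distinct rows and columns, so $\|E\|=\eps$. The first column and the last row of $J+E$ each have one nonzero entry, equal to $\eps$. Expanding the determinant along them leaves a unit lower triangular matrix. Thus $|\det(J+E)|=\eps^2$, and the spectral radius is at least $\eps^{2/n}$.
\end{proof}

\section{Conclusion}

For a normal matrix, the eigenvalues reachable by tangent perturbations of bounded spectral norm form exactly a union of Cassini ovals. For Hermitian matrices and Hermitian tangent perturbations, the numbers $|\Delta_i|(|\Delta_i|+\eta_i)$ are weakly majorized by the squared singular values of the perturbation. Both results are sharp and hold for perturbations of any size. We have not determined whether the majorization remains true when a multiple eigenvalue is assigned its distance to the other distinct eigenvalues, instead of the gap zero.

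\end{document}
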